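# The Exact Learning Curve of Costly Information Acquisition with Structured Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who may buy at most $m$ of $D$ correlated sources of information must learn which ones to buy. Known regret bounds for this problem say nothing until the horizon exceeds about $D^m$. Atan and van der Schaar suggested that linear, Lipschitz or bounded-variation rewards would make learning easier. We determine exactly how much easier. For horizons $T=D^\alpha$, the minimax regret per round converges, as $D$ grows, to the value of a one-round game. The limit is a staircase in $\alpha$. Its steps are arithmetic when sources are bought at once and, for large $m$, geometric when they are bought one after another. Lipschitz and bounded-variation rewards give the same staircase as arbitrary rewards. Linear rewards lower it to a level set by the minimax regret $W_m$ of a Bernoulli experiment with $m$ trials. When only the budget binds, $W_m$ is a sharp threshold: any larger regret per round is reached in nearly linear time in $D$, while any smaller regret takes about $D^m$ rounds. For real-valued contexts, the threshold is unchanged if the oracle must use a linear decision rule.

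## 1. Introduction

In a contextual Multi-Armed Bandit (MAB) problem, a decision maker sees a context, takes an action and receives a reward. Atan & van der Schaar (2016) studied the version in which the context must be bought. There are $D$ sources, possibly correlated, and at most $m$ of them can be read in a round. The benchmark is an oracle that knows which sources to read and how to act on them. Their regret bounds grow with the number of subsets of sources, so they are vacuous before roughly $D^m$ rounds. They closed by proposing three constraints on the rewards that might reduce this complexity: bounded variation, Lipschitz smoothness and linearity.

We settle this proposal by computing the whole learning curve. Let each source cost $c$, let there be $A$ actions, and let $T=D^\alpha$ with $1<\alpha<m$ and $\alpha$ not an integer. As $D\to\infty$, the minimax regret per round tends to

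$$
\big(W-c\lceil\alpha\rceil\big)_+\quad\text{(sources read at once)},\qquad W\Big(1-\frac cW\Big)_+^{\lceil\alpha\rceil}\quad\text{(sources read in sequence)}.
$$

For arbitrary, Lipschitz and bounded-variation rewards alike, $W=1-1/A$. For linear rewards, $W$ is the minimax value of regret plus sampling cost in an experiment on $A$ Bernoulli arms. In that case the second formula is exact when $c=0$ and in the limit $m\to\infty$. For every finite $m$ we give the exact value as that of an explicit game. For $\alpha>m$ the limit is zero.

Three ideas lead to these formulas. First, when rewards are linear, reading one well-chosen random source simulates a trial of any action in the current context. Second, in $D^\alpha$ rounds a learner can compete with any policy that copies the oracle's first $\lfloor\alpha\rfloor$ steps. Our algorithm, Sample-or-Follow Policy Selection (SFPS), combines these two resources optimally. Third, no other resource exists in the worst case. Correlations can hide an informative set of sources among decoys that make every partial discovery worthless. This lower bound holds for every reward function, even a known one.

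Consider a clinic that chooses between two treatments and can order $m$ of many tests at negligible cost. Suppose the chance of a cure is linear in the test results. After a number of patients nearly linear in the number of tests, the clinic can come within about $0.17/\sqrt m$ of the best protocol. It cannot guarantee any further progress until it has treated about $D^m$ patients.

## 2. Related Work

The closest work is (Atan & van der Schaar, 2016), whose model and oracle we use. It proves logarithmic regret for sources read at once. A later version adds sequential reading and distribution-free bounds, and (Ghoorchian et al., 2023) treats non-stationary environments. These bounds depend on the number of partial states. They do not use reward structure and do not describe horizons below $D^m$.

Linear prediction from few attributes is studied in (Cesa-Bianchi et al., 2011; Hazan & Koren, 2012; Zolghadr et al., 2013). From the first two we take the idea of sampling attributes in proportion to their weights, and our first estimator is a variant of Hazan and Koren's. In online sparse linear regression (Foster et al., 2016; Cao et al., 2026), the loss is quadratic and regret polynomial in $D$ is statistically possible. Our barrier is statistical. Bullins et al. (2016) show that limited observation puts a permanent floor on accuracy against a predictor that sees all attributes. Our oracle has the same budget as the learner, and our floor eventually disappears. In (Dasarathy et al., 2026), coordinates in a linear bandit are revealed at random and are not chosen.

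We also use several classical tools: exponential weights over policies (Auer et al., 2002), the minimax principle for decision trees (Yao, 1977), and additive secret sharing. Parities are a standard obstacle to learning from few attributes (Ben-David & Dichterman, 1998). Neyman & Roughgarden (2022) use secret sharing to prove limits on forecast aggregation. The two-armed constant $0.17$ comes from the theory of treatment choice (Schlag, 2006; Stoye, 2009).

## 3. Problem Formulation

There are $D$ sources and $A\ge2$ actions. Each source has $M\ge2$ states, identified with $M$ points of $[0,1]$ that include $0$ and $1$. Reading a source costs $c\in[0,1]$. Round $t$ proceeds as follows.

i. The environment draws a state vector $s_t$ and a reward vector $r_t\in[0,1]^A$ from an unknown distribution $F$, independently of the past.

ii. The decision maker reads a set $O_t$ of at most $m$ sources. In the *simultaneous* model it chooses $O_t$ at once. In the *sequential* model each choice, including the choice to stop, may depend on the states already read.

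iii. It takes an action $a_t$ and observes $r_t(a_t)$.

A policy is a rule for steps ii and iii. Its gain is its expected reward minus its expected cost. Let $\rho^*$ be the largest gain of a policy in the model at hand. The regret is

$$
\mathrm{Reg}_T=T\rho^*-\mathbb E\sum_{t=1}^T\big(r_t(a_t)-c|O_t|\big).
$$

The reward function is $f(a,s)=\mathbb E[r(a)\mid s]$. A *class* $\mathcal F$ is a set of $[0,1]$-valued reward functions, each depending on finitely many sources and ignoring any others. We write $R(\mathcal F,D,T)$ for the minimax regret over all $F$ on $D$ sources with reward function in $\mathcal F$. The joint distribution of the sources is unrestricted. We consider the following classes.

**Linear and low-order rewards.** In the class $\mathcal F_d$, each $f(a,\cdot)$ is a convex combination of $\{0,1\}$-valued functions of at most $d$ sources. We call these functions the *dictionary* and denote their number by $G$.

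The class $\mathcal F_1$ consists of all additive reward functions, and so contains the linear ones. Indeed, write $f(a,s)=b+\sum_ig_i(s_i)$ with $\min g_i=0$. Then $b\ge0$ and $b+\sum_i\max g_i\le1$, which gives the convex combination. For $d=1$ we attach each dictionary element to one source, so $G=2^MD$. For linear rewards, the $4D$ functions $0,1,s_i,1-s_i$ can be used instead.

**Lipschitz rewards.** Here $|f(a,s)-f(a,s')|\le\sum_iw_{a,i}|s_i-s_i'|$ for nonnegative weights with $\sum_iw_{a,i}\le3$. Linear rewards satisfy this with $1$ in place of $3$.

**Bounded-variation rewards.** Here each $f(a,\cdot)$ has Hardy–Krause variation at most $1$, anchored at the origin. We use only that this class allows the monomials $\prod_{i\in B}s_i$.

## 4. Sample-or-Follow Policy Selection (SFPS) Algorithm

The algorithm is built on a one-round game. The game models a learner who knows $f$ and can imitate the first $n-1$ steps of the oracle, where $1\le n\le m$.

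**The game.** Nature chooses a state vector $s$ and a number $N\in\{1,\dots,n\}$, which stands for the number of sources the oracle pays for. The player knows $f$ but not $(s,N)$. The player may randomize and makes at most $m$ moves, of two kinds.

- A *read* reveals one coordinate of $s$.
- A *follow* may be used at most $n-1$ times. The $j$-th follow succeeds if and only if $N=j$.

A successful follow ends the game with gap $0$. Otherwise the player ends the game by choosing an action $a$, with gap $\max_bf(b,s)-f(a,s)$. The loss is

$$
\text{gap}+c\cdot(\text{number of moves})-cN.
$$

In the simultaneous model, $N=n$, there are no follows, and all reads are chosen at once.

Let $L_n(f)$ be the positive part of the value of this finite game. Let $W_k(f)$ be the minimax value of gap plus reading cost when the player has at most $k$ reads and no follows. For a class, $L_n(\mathcal F)$ and $W_k(\mathcal F)$ are the suprema over $f\in\mathcal F$, and $W_\infty(\mathcal F)=\lim_kW_k(\mathcal F)$. All these quantities depend on the model. In the simultaneous model, $L_n=(W_m-cn)_+$ by definition. The next proposition treats the sequential model.

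**Proposition 1** *Let $\psi(w)=w(1-c/w)_+^n$, with $\psi(0)=0$. In the sequential model, every class satisfies*

$$
\psi\big(W_\infty(\mathcal F)\big)\le L_n(\mathcal F)\le\psi\big(W_{m-n+1}(\mathcal F)\big).
$$

*In particular, $L_n(\mathcal F)\to\psi(W_\infty(\mathcal F))$ as $m\to\infty$. If $c=0$, then $L_n(\mathcal F)=W_m(\mathcal F)$.*

For additive rewards, the sources can be removed from the game. In the *Bernoulli game*, Nature chooses $\mu\in[0,1]^A$ in place of $s$. A read is replaced by a pull of an arm $a$, which returns a fresh Bernoulli$(\mu_a)$ variable. The gap of action $a$ is $\max_b\mu_b-\mu_a$.

**Proposition 2**

*a) For $\mathcal F_1$, and also for linear rewards, $L_n$ and $W_k$ equal their counterparts in the Bernoulli game.*

*b) In the sequential model, $W_m(\mathcal F_1)$ is within absolute constant factors of $\min\{1,\sqrt{A/m}+(Ac)^{1/3}\}$.*

*c) If $A=2$ and $c=0$, then in both models*

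$$
W_m(\mathcal F_1)=\max_{0\le\Delta\le1}\Delta\Big[\Pr(Z<\tfrac m2)+\tfrac12\Pr(Z=\tfrac m2)\Big],\qquad Z\sim\mathrm{Bin}\big(m,\tfrac{1+\Delta}2\big).
$$

*d) For the Lipschitz class and the bounded-variation class, $W_k=1-1/A$ for every $k$, in both models.*

The learner does not know the oracle's first steps, so it competes with all possibilities. A *stub* is a decision tree of depth at most $n-1$ whose leaves carry actions, except that leaves at depth $n-1$ may be blank.

A game strategy $\sigma$ and a stub $\tau$ define a *candidate* policy. If the root of $\tau$ carries an action, the policy takes it. Otherwise it runs $\sigma$ and carries out each follow by moving one step down $\tau$. The follow succeeds if the new node carries an action, and that action is then taken. In the simultaneous model, the candidates are $\sigma$ itself and all policies that read at most $n-1$ sources.

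The number $J_n$ of candidates satisfies $\ln J_n\le M^n\ln(D+A+1)$ and $J_1=A+1$.

**Algorithm 1 (SFPS with parameter $n$)**

1. Compute an estimate $\hat f$. If $f$ is known, put $\hat f=f$. Otherwise use one of the two estimators of Sec. 8.2.
2. Let $\sigma$ be an optimal strategy in the game for $\hat f$.
3. In each remaining round, play a candidate drawn by exponential weights. Update all candidates that would have produced the same run, as specified in Lemma 2.

### 4.1. Regret Upper Bounds for SFPS

Put $E_n=(1+cm)\sqrt{2(A+1)nD^{n-1}T\ln J_n}$.

**Theorem 1** *In both models, SFPS has the following guarantees for every $F$.*

*a) If $f$ is known, then $\mathrm{Reg}_T\le TL_n(f)+E_n$.*

*b) If $f\in\mathcal F_1$ is unknown and $m\ge2$, then*

$$
\mathrm{Reg}_T\le TL_n(\mathcal F_1)+E_n+C_1A\,(D\ln G)^{1/5}T^{4/5}.
$$

*c) If $f\in\mathcal F_d$ is unknown and $m\ge2d$, then*

$$
\mathrm{Reg}_T\le TL_n(f)+E_n+C_2\big(D^{2d}\ln(DT)\big)^{1/5}T^{4/5}.
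$$

*Here $C_1$ is absolute and $C_2$ depends only on $A$, $M$ and $m$.*

All proofs are in Sec. 8. In part b), $\sigma$ may be taken from the Bernoulli game, which does not involve $D$. With $n=1$, the algorithm then takes time linear in $D$ per round. Part c) adapts to the individual reward function: its leading term is the same as if $f$ were known.

## 5. Minimax Regret

The leading terms in Theorem 1 cannot be improved.

**Theorem 2** *Let $f$ be any reward function that depends on at most $D/2$ sources. Let $n\le m\le D/4$ and $M\ge(A+1)^n$. For every learner, even one that knows $f$, there is a distribution $F$ with reward function $f$ such that*

$$
\mathrm{Reg}_T\ge T\Big(L_n(f)-(1+cm)\,T\,(4m/D)^n\Big).
$$

*In the simultaneous model, or when $c=0$, it suffices that $M\ge A$.*

Together, the two theorems give the learning curve.

**Theorem 3** *Fix $A$, $c$, $m$ and $M\ge(A+1)^m$. In the simultaneous model, or when $c=0$, $M\ge A$ suffices. Let $\alpha>0$ be a non-integer, $n=\lceil\alpha\rceil$ and $T=\lfloor D^\alpha\rfloor$, and let $D\to\infty$.*

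*If $\alpha>m$, then $R(\mathcal F,D,T)/T\to0$. If $\alpha<m$, then $\liminf R(\mathcal F,D,T)/T\ge L_n(\mathcal F)$ for every class, and*

$$
\frac{R(\mathcal F,D,T)}{T}\longrightarrow L_n(\mathcal F)
$$

*in each of the following cases:*

*a) $\mathcal F$ consists of a single function.*

*b) $\mathcal F$ is the class of linear rewards or of additive rewards, and $\alpha>1$.*

*c) $\mathcal F$ is any subclass of $\mathcal F_d$, and $\alpha>2d$.*

*d) $\mathcal F$ contains the Lipschitz class or the bounded-variation class. With $W=1-1/A$, the limit is then $(W-cn)_+$ in the simultaneous model and $W(1-c/W)_+^n$ in the sequential model.*

To see the threshold at finite $D$, take $c=0$, $m\ge2$, $M\ge A$ and linear rewards. Theorem 1b with $n=1$ gives regret per round at most $W_m+\epsilon$ once $T$ is of order $A^5D\ln D/\epsilon^5$, whatever $m$ is. Conversely, suppose $D\ge\max\{4m,16A^2/\epsilon^2\}$. Theorem 2 with $n=m$, together with (1) below for $K=\lfloor D/(2A)\rfloor$, shows that the minimax regret per round is at least $W_m-\epsilon$ whenever

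$$
T\le\frac\epsilon2\Big(\frac D{4m}\Big)^m.
$$

The oracle in the proof of Theorem 2 adds states modulo $A$. One might hope that the threshold disappears against simpler oracles. A *linear rule* reads a fixed set of $m$ sources and takes the action with the largest affine score.

**Theorem 4** *Let contexts take values in $[0,1]^D$ without discretization. Let the rewards be linear, let $c=0$, and restrict the oracle to linear rules. For $1<\alpha<m$ and $T=\lfloor D^\alpha\rfloor$, the minimax regret per round tends to $W_m(\mathcal F_1)$ as $D\to\infty$.*

## 6. Illustrative Results

The numbers in this section are evaluations of the formulas above.

**Effect of the budget.** For two treatments, linear rewards and $c=0$, Proposition 2c gives $W_2=0.125$, $W_4\approx0.087$ and $W_6\approx0.071$. As $m$ grows, $\sqrt m\,W_m$ tends to $\max_uu\,\Phi(-u)\approx0.17$, where $\Phi$ is the normal distribution function.

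**Effect of the reward class.** Take $A=2$, $m=4$ and $c=0.01$ in the simultaneous model. For linear rewards, a majority of three votes (Sec. 8.1) guarantees gap plus cost of about $0.117$. This is optimal: against the means $(1\pm\Delta)/2$ in random order, with $\Delta=(\sqrt3-1)/2$, the best losses with $0,\dots,4$ pulls are about $0.183$, $0.126$, $0.136$, $0.117$ and $0.127$. Table 1 shows the resulting curves.

| Rewards | $1<\alpha<2$ | $2<\alpha<3$ | $3<\alpha<4$ | $\alpha>4$ |
|---|---|---|---|---|
| Arbitrary, Lipschitz or bounded variation | 0.480 | 0.470 | 0.460 | 0 |
| Linear | 0.097 | 0.087 | 0.077 | 0 |

Table 1. Limiting minimax regret per round at $T=D^\alpha$.

**Effect of the cost.** In the sequential model with a large budget and a small cost, regret $\epsilon<W$ per round is reached at an exponent $\alpha$ of about $(W/c)\ln(W/\epsilon)$. Linearity reduces the factor $W/c$ from order $1/c$ to order $A^{1/3}c^{-2/3}$.

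## 7. Conclusion and Future Work

We determined the limiting minimax regret of costly information acquisition at polynomial horizons. Of the three constraints proposed by Atan and van der Schaar, as formalized in Sec. 3, only linearity changes the learning curve. Beyond the level it provides, even exact knowledge of the rewards does not help.

The results are worst-case over the joint distribution of the sources, and the hard distributions are deliberately adversarial. Theorem 2 shows that better guarantees require assumptions on that distribution. We leave open the behavior at integer $\alpha$ and the best rate of convergence to each step. We also leave open whether Theorem 4 holds for contexts of bounded precision, since its proof uses a very large numerical range.

## 8. Proofs

### 8.1. Proofs of Propositions 1 and 2

**Proposition 1, upper bound.** Let $w=W_{m-n+1}(\mathcal F)$. Each $f\in\mathcal F$ has a strategy that uses at most $m-n+1$ reads and has expected gap plus cost at most $w$ for every $s$. If $w\le c$, this strategy has loss at most $0$, because $N\ge1$.

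Otherwise put $\beta=1-c/w$. Draw $U\in\{0,\dots,n-1\}$ with $\Pr(U<j)=\beta^{n-j}$ for $1\le j\le n$. Follow up to $U$ times, and run the reading strategy if no follow succeeds. If $U\ge N$, the loss is $0$. If $U<N$, the expected loss is at most $w-c(N-U)$. Hence for every $(s,N)$ the expected loss is at most

$$
w\Pr(U<N)-c\sum_{j=1}^N\Pr(U<j)=w\beta^{n-N}-w\big(\beta^{n-N}-\beta^n\big)=w\beta^n.
$$

**Proposition 1, lower bound.** We may assume $W_\infty(\mathcal F)>c>0$; the case $c=0$ is treated below. Fix $k$, and put $w=W_k(\mathcal F)$ and $p=c/w$. Let $N$ be the minimum of $n$ and a geometric variable with success probability $p$. Then $c\,\mathbb EN=w-\psi(w)$.

Run an optimal game strategy for $f$ against this $N$ and any fixed $s$. Its expected gap plus cost of moves is at most $L_n(f)+w-\psi(w)$. Each follow succeeds with conditional probability $p$, so

$$
c\,\mathbb E[\text{number of follows}]=w\Pr(\text{some follow succeeds}).
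$$

Now build a strategy without follows. It draws $N$ itself and simulates the follows for free. Upon a success, it runs a $k$-read strategy with expected gap plus cost at most $w$. By the last display, the added loss is at most the cost saved. Therefore

$$
W_{m+k}(f)\le L_n(f)+w-\psi(w).
$$

Taking the supremum over $f$ and letting $k\to\infty$ proves the bound.

If $c=0$, never following gives $L_n\le W_m$. The choice $N=n$ makes follows useless and gives $L_n\ge W_m\ge W_\infty$. ∎

**Proposition 2a.** Let $f\in\mathcal F_1$. To simulate a pull of arm $a$, draw a dictionary element $g$ according to the weights of $f(a,\cdot)$, read its source, and toss a coin with bias $g(s)$. Given $s$, the outcomes are independent Bernoulli$(f(a,s))$ variables. So the values for $f$ are at most the Bernoulli values.

Conversely, take disjoint blocks $B_1,\dots,B_A$ of $K$ sources each, and let $f^K(a,s)=K^{-1}\sum_{i\in B_a}s_i$. This function is linear. A strategy for $f^K$ becomes a Bernoulli strategy if the first read of each source in $B_a$ is answered by a pull of arm $a$. The run is then distributed as a run against a random $s$ with independent Bernoulli$(\mu_a)$ coordinates in $B_a$. The two gaps differ by at most $2\max_a|f^K(a,s)-\mu_a|$, whose mean is at most $\sqrt{A/K}$. Thus

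$$
L_n(f^K)\ge L_n^{\rm Bernoulli}-\sqrt{A/K},\qquad W_k(f^K)\ge W_k^{\rm Bernoulli}-\sqrt{A/K}.\tag{1}
$$

Let $K\to\infty$. Both simulations preserve simultaneous reading, and (1) uses only the states $0$ and $1$.

**Proposition 2b.** The MOSS algorithm has cumulative regret at most $49\sqrt{Ak}$ in $k$ pulls (Audibert & Bubeck, 2009). Recommending the arm pulled at a uniformly random time gives gap plus cost at most $49\sqrt{A/k}+ck$. Taking $k=\min\{m,\lceil A^{1/3}c^{-2/3}\rceil\}$, and using $W_m\le1$, gives the upper bound.

For the lower bound, run an optimal strategy with all means equal to $1/2$. Its expected number of pulls $k$ satisfies $k\le m$ and $ck\le W_m$. Raise the mean of a uniformly random arm by $\Delta\le1/4$. Each pull of that arm contributes at most $4\Delta^2$ to the relative entropy. By Pinsker's and Jensen's inequalities, the raised arm is chosen with probability at most $1/A+\Delta\sqrt{2k/A}$. With $\Delta=\frac14\min\{1,\sqrt{A/(2k)}\}$, this gives $W_m\ge\Delta/4$. Substituting each of the two bounds on $k$ proves the claim.

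**Proposition 2c.** Pull a uniformly random arm. Vote for it after a success and for the other arm after a failure. The vote is for the better arm with probability $(1+\Delta)/2$, where $\Delta=|\mu_1-\mu_2|$. A majority of $m$ votes, with ties broken at random, attains the stated value.

Conversely, let the means be $(1\pm\Delta)/2$ in random order. A pull of either arm is then equivalent to one such vote, and majority is the Bayes rule.

**Proposition 2d.** A uniformly random action shows that $W_k\le1-1/A$. For the reverse inequality, use blocks $B_a$ of size $K$, choose $a^*$ uniformly, and let $K\to\infty$.

For bounded variation, let $f(a,s)=\prod_{i\in B_a}s_i$. Set all states to $1$, except for one uniformly placed $0$ in each block other than $B_{a^*}$. For a deterministic strategy, consider the reads and the action it makes when every answer is $1$. These reads meet a $0$ with probability at most $k/K$, and the action equals $a^*$ with probability $1/A$. So the expected gap is at least $1-1/A-k/K$.

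For the Lipschitz class, Carathéodory's theorem gives a distribution on $\{0,1\}^K$ whose $k$-coordinate marginals are uniform and whose support $C$ has at most $(K+1)^k$ points. Let

$$
f(a,s)=\big(1-3\,\mathrm{dist}_1(s_{B_a},C)/K\big)_+ .
$$

Draw block $B_{a^*}$ from this distribution and the other blocks uniformly from $\{0,1\}^K$, independently. The answers to any $k$ reads are independent of $a^*$, and $f(a^*,s)=1$. By Hoeffding's inequality, all other actions have reward $0$, except with probability at most $A(K+1)^ke^{-K/18}$. ∎

### 8.2. Proof of Theorem 1

We use the standard bound for exponential weights, which follows from $e^{-x}\le1-x+x^2/2$ for $x\ge0$.

**Lemma 1** *Let $\ell_1,\ell_2,\dots$ be nonnegative vectors on $J$ items, and let $p_t\propto\exp(-\eta\sum_{u<t}\ell_u)$. For every distribution $p$,*

$$
\sum_t\langle p_t-p,\ell_t\rangle\le\frac{\ln J}\eta+\frac\eta2\sum_t\langle p_t,\ell_t^2\rangle.
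$$

**Lemma 2** *Suppose $\sigma$ has expected loss at most $L\ge0$ against every choice of Nature in the game for $\hat f$. Let $\varepsilon=\mathbb E_s\max_a|\hat f(a,s)-f(a,s)|$. Then Step 3, run for at most $T$ rounds, has regret at most $T(L+2\varepsilon)+E_n$.*

*Proof.* **Some candidate is good.** Fix a deterministic oracle policy and consider the sequential model. If the oracle reads nothing, it is a candidate. Otherwise let $\tau$ be its tree cut at depth $n-1$, with unfinished branches left blank.

For a given $s$, let $N$ be the minimum of $n$ and the number of sources the oracle reads. The candidate built from $\tau$ runs exactly as $\sigma$ does against $(s,N)$. It pays at most $c$ per move, and the oracle pays at least $cN$. If a follow succeeds, the two policies take the same action. If not, the oracle's advantage in expected reward is at most the gap under $\hat f$ plus $2\max_a|\hat f(a,s)-f(a,s)|$. Averaging shows that the candidate has gain at least $\rho^*-L-2\varepsilon$.

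In the simultaneous model, either the oracle is a candidate or it pays at least $cn$. In the second case, the same comparison applies to $\sigma$.

**The candidates can be compared quickly.** Fix $s_t$, $r_t$ and the random bits of $\sigma$. The *record* of a stub is the list of sources read in follows, together with the action at the last node reached, or a blank if that node has no action. In the simultaneous model, the record is the set read and the action taken, and $\sigma$ has a record of its own. There are at most $Q=(A+1)nD^{n-1}$ records.

Candidates with the same record produce the same run. Moreover, the states observed in the round determine the set $\mathcal C_t$ of candidates that share the record of the one played. Give every candidate in $\mathcal C_t$ the loss

$$
\frac{1-r_t(a_t)+c|O_t|}{(1+cm)\,p_t(\mathcal C_t)},
$$

and give the others loss $0$. This is an unbiased estimate of each candidate's normalized loss, which lies in $[0,1]$. Also $\mathbb E\langle p_t,\ell_t^2\rangle\le\mathbb E[1/p_t(\mathcal C_t)]\le Q$. Lemma 1 with $\eta=\sqrt{2\ln J_n/(QT)}$ bounds the regret against every candidate by $E_n$. ∎

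Part a) is Lemma 2 with $\hat f=f$.

**First estimator and part b).** For each action $a$, spend $K$ rounds running exponential weights on the dictionary. Let $f_p$ denote the mixture with weights $p$.

In round $t$, draw $g\sim p_t$ and, independently, a uniform source $i$. Read source $i$ and the source of $g$, and take action $a$. Give each dictionary element $h$ attached to $i$ the loss

$$
\ell_t(h)=D\big[1+(g(s_t)-r_t(a))\,h(s_t)\big]\in[0,2D],
$$

and give the others loss $0$. Conditionally on the past,

$$
\mathbb E\,\ell_t(h)=1+\mathbb E\big[(f_{p_t}(s)-f(a,s))\,h(s)\big],\qquad\mathbb E\langle p_t,\ell_t^2\rangle\le4D.
$$

Apply Lemma 1 with $p$ equal to the weights of $f(a,\cdot)$ and $\eta=\sqrt{\ln G/(2DK)}$. This gives

$$
\sum_{t=1}^K\mathbb E\big(f_{p_t}(s)-f(a,s)\big)^2\le\sqrt{8DK\ln G}.
$$

Let $\hat f(a,\cdot)$ be the average of the $f_{p_t}$. Then $\hat f\in\mathcal F_1$, and Jensen's inequality gives $\mathbb E\varepsilon\le\sqrt A\,(8D\ln G/K)^{1/4}$. The estimation rounds add regret at most $3AK$. Taking $K=\lceil(D\ln G)^{1/5}T^{4/5}\rceil$ and applying Lemma 2 proves b).

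**Second estimator and part c).** We may assume $T\ge D^{2d}$, since otherwise the bound is trivial. Read every set of $2d$ sources $K$ times with each action. By Hoeffding's inequality, with probability at least $1-1/T$, all moments $\mathbb E[gh]$ and $\mathbb E[r(a)g]$ of dictionary elements are estimated within

$$
\gamma=\sqrt{\ln(4AG^2T)/(2K)}.
$$

On this event, the risk $R_a(u)=\mathbb Eu^2-2\,\mathbb E[r(a)u]$ has a plug-in estimate $\hat R_a$ that is accurate within $3\gamma$ on the whole convex hull of the dictionary.

Call $u\in\mathcal F_d$ feasible if $\hat R_a(u(a,\cdot))\le\min\hat R_a+6\gamma$ for every $a$. Let $\hat f$ be a feasible function that minimizes $L_n$, which is continuous. The true $f$ is feasible, so $L_n(\hat f)\le L_n(f)$. Moreover,

$$
\mathbb E\big(\hat f(a,s)-f(a,s)\big)^2=R_a(\hat f(a,\cdot))-R_a(f(a,\cdot))\le12\gamma,
$$

so $\varepsilon\le\sqrt{12A\gamma}$. The estimation rounds and the failure event add regret at most $(1+cm)(AD^{2d}K+1)$. Taking $K=\lceil(T/D^{2d})^{4/5}\ln^{1/5}(DT)\rceil$ and applying Lemma 2 proves c). ∎

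### 8.3. Proof of Theorem 2

Assume $L=L_n(f)>0$. By the minimax theorem, there is a distribution of $(s,N)$ against which every game strategy has expected loss at least $L$. Here $s$ lists only the sources on which $f$ depends. In each round, draw $(s,N)$ from this distribution, set $r(a)=f(a,s)$, and let $a^*\in\{1,\dots,A\}$ be the first best action.

**Construction.** From the other sources, form $n$ pools of $P=\lfloor D/(2n)\rfloor\ge D/(4n)$ sources each. Any remaining sources are constant.

For $j=1,\dots,n-1$, define a message $z_j\in\mathbb Z_{A+1}$ by $z_j=a^*$ if $N=j$, and $z_j=0$ otherwise. Split it into shares $z_{j,1},\dots,z_{j,j}$ that are uniform subject to summing to $z_j$, independently for different $j$. Every source in pool $i$ displays the shares $(z_{j,i})_{j\ge i}$ and its own *tag* in $\mathbb Z_A$.

This needs at most $(A+1)^n$ states. In the simultaneous model, or when $c=0$, we can take $N=n$ always. The messages can then be omitted, and $A$ states suffice.

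Under the distribution $F_\emptyset$, all tags are independent and uniform. Let $S$ contain one source from each pool. Under $F_S$, the tags of $S$ are instead uniform subject to summing to $a^*$ modulo $A$. All these distributions have reward function $f$. Write

$$
\lambda_t=\max_bf(b,s_t)-f(a_t,s_t)+c|O_t|\in[0,1+cm].
$$

**The oracle under $F_S$.** Read the sources of $S$ in pool order. After $j<n$ reads, $z_j$ is known; stop if it is nonzero. After $n$ reads, the tags reveal $a^*$. This policy always takes a best action and reads $N$ sources. It is simultaneous when $N=n$ always. Hence

$$
\mathrm{Reg}_T\ge\mathbb E_S\sum_t\lambda_t-Tc\,\mathbb EN.\tag{2}
$$

**The learner under $F_\emptyset$.** Any policy can be simulated in the game. Reads of relevant sources become reads. Tags are generated as fresh uniform symbols, and so are all shares of a message except the last one seen.

The last share of $z_j$ is needed only when pools $1,\dots,j$ have all been visited. At that moment, the player makes those of the first $j$ follows not yet made. If one succeeds, the game ends with gap $0$. Otherwise $z_j=0$, which determines the last share.

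The number of follows never exceeds the number of pools visited. So the player makes no more moves than the policy reads sources, and has no larger gap. Applying this to the policy used in round $t$, given the past, yields

$$
\mathbb E_\emptyset\lambda_t\ge L+c\,\mathbb EN.\tag{3}
$$

**The set $S$ is rarely found.** Let $H_S$ be the event that some round reads all of $S$. Under $F_S$, any $n-1$ tags of $S$ are uniform and independent of $(s,N)$, the shares and the tags outside $S$. Therefore $F_S$ and $F_\emptyset$ give the same probability to every outcome outside $H_S$, where an outcome consists of the learner's observations and the relevant states. By (3),

$$
\mathbb E_S\sum_t\lambda_t\ge\mathbb E_\emptyset\Big[\mathbf 1_{H_S^c}\sum_t\lambda_t\Big]\ge T(L+c\,\mathbb EN)-T(1+cm)\Pr\nolimits_\emptyset(H_S).\tag{4}
$$

By the AM–GM inequality, a set of $m$ sources contains at most $(m/n)^n$ of the $P^n$ possible sets $S$. So some $S$ satisfies

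$$
\Pr\nolimits_\emptyset(H_S)\le T\big(m/(nP)\big)^n\le T(4m/D)^n.
$$

Combining this with (2) and (4) proves the theorem. ∎

### 8.4. Proof of Theorem 3

Let $\alpha<m$. Since $\alpha<n$, we have $T(4m/D)^n\to0$. Applying Theorem 2 to each fixed $f\in\mathcal F$ gives the lower bound.

Since $\alpha>n-1$, we have $E_n/T\to0$. Cases a), b) and c) now follow from the corresponding parts of Theorem 1, with Proposition 2a for linear rewards.

In case d), Propositions 1 and 2d give the stated value of $L_n(\mathcal F)$. In the sequential model it is attained by the strategy in the proof of Proposition 1, with a uniformly random action as the reading strategy. In the simultaneous model, a uniformly random action attains it. Neither strategy depends on $f$, so Lemma 2 applies with $\hat f=f$ and no estimation.

For $\alpha>m$, apply the second half of the proof of Lemma 2 to all deterministic policies. There are $O(D^m)$ records, and the logarithm of the number of policies is $O(\ln D)$. The regret is $O(\sqrt{D^mT\ln D})=o(T)$. ∎

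### 8.5. Proof of Theorem 4

**Upper bound.** Run the first estimator with the $4D$ linear dictionary elements, and then play the optimal Bernoulli strategy for $W_m$ with pulls simulated from $\hat f$. Neither step uses finiteness of the state space. The resulting gain is at least $\mathbb E\max_af(a,s)-W_m(\mathcal F_1)-2\varepsilon$, and the estimation terms are $o(T)$ because $\alpha>1$.

**Construction for the lower bound.** Fix $K$ and use $f^K$ from (1), with a least favorable distribution of its binary sources. Let $a^*$ be the first best action. Number the other sources $1,\dots,P$, where $P=D-AK$. In each round, draw independently:

- a polynomial $q$ of degree at most $m-2$, with independent uniform coefficients in $[0,1]$;
- variables $\xi_1,\dots,\xi_P$, uniform on $[-1,1]$;
- a scale $\kappa$, with $\ln\kappa$ uniform on $[\Lambda,2\Lambda]$.

For an $m$-subset $S$ of these sources, define $F_S$ by

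$$
x_i=Bq(i)+\kappa\,\xi_i\mathbf 1\{i\notin S\}+a^*\mathbf 1\{i=\min S\}.
$$

Define $F_\emptyset$ by $x_i=Bq(i)+\kappa\xi_i$. The constants $\Lambda$ and $B$ are chosen below. One affine map, the same for all $S$, places these values in $[0,1]$.

For each $m$-set $O$, there is a vector $v^O$ with no zero entries such that $\sum_{i\in O}v^O_iq(i)=0$ for all such $q$. Normalize it so that $v^O_{\min O}=1$. Under $F_S$ we have $\langle v^S,x_S\rangle=a^*$. The linear rule with scores $2a\langle v^S,x_S\rangle-a^2$ therefore always takes a best action.

**Other sets reveal almost nothing.** Fix $\delta>0$. We claim that $\Lambda$ and $B$ can be chosen so that, for all $S$ and all $O\ne S$ with $|O|\le m$, the laws of $x_O$ under $F_S$ and $F_\emptyset$ are within $\delta$ in total variation, conditionally on the relevant sources.

It suffices to treat $|O|=m$, since every smaller set lies in an $m$-set other than $S$. The vector $x_O$ is an invertible linear function of its first $m-1$ coordinates and

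$$
\langle v^O,x_O\rangle=\kappa\zeta+b.
$$

Under both distributions, $b$ is a constant given $a^*$. The variable $\zeta$ is symmetric, almost surely nonzero and independent of $\kappa$. Neither $b$ nor the law of $\zeta$ depends on $\Lambda$ or $B$.

For fixed $\zeta$, the laws of $\kappa\zeta+b$ and $\mathrm{sign}(\zeta)\kappa$ differ in total variation by at most

$$
\frac{|b|}{|\zeta|\,\Lambda e^\Lambda}+\frac{\big|\ln|\zeta|\big|}{\Lambda}.
$$

The first term bounds the effect of shifting a unimodal density. The second bounds the effect of shifting $\ln\kappa$. By dominated convergence, under both distributions the distance from the law of $\kappa\zeta+b$ to that of $\kappa$ with a fair random sign tends to zero as $\Lambda\to\infty$.

Now fix $\Lambda$ and condition on everything except $q$. The first $m-1$ coordinates are uniform on a fixed full-dimensional parallelepiped, scaled by $B$ and shifted by a vector bounded independently of $B$. As $B\to\infty$, the effect of this shift vanishes in total variation. So these coordinates become independent of $\langle v^O,x_O\rangle$ and have the same law under both distributions. There are finitely many triples $(S,O,a^*)$, and the claim follows.

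**Conclusion.** In one round, the event that exactly $O$ is read among the $P$ sources, and the observations on that event, depend only on $x_O$, the relevant sources and the learner's randomness. Sum over $O\ne S$ and over rounds. The probabilities under $F_S$ and $F_\emptyset$ of any set of outcomes outside $H_S$ then differ by at most $2^{D+1}T\delta$.

Under $F_\emptyset$, the $P$ sources carry no information, so $\mathbb E_\emptyset\lambda_t\ge W_m(f^K)$. Each round reads at most one $m$-set, so some $S$ has $\Pr_\emptyset(H_S)\le T/\binom Pm$. As in (4),

$$
\frac{\mathrm{Reg}_T}T\ge W_m(f^K)-\frac T{\binom Pm}-2^{D+1}T\delta.
$$

Take $\delta=2^{-D-1}/(DT)$. Let $D\to\infty$ and then $K\to\infty$, and apply (1). ∎
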